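# Gradient Clipping Can Keep an Agent Far from Consensus Forever in Local Training ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the models held by individual agents in LT-ADMM-DP, a distributed learning algorithm with local training and clipped, noisy gradients. Its convergence guarantee concerns the network average, and we ask whether every agent eventually stays near that average. The answer is negative even when all local costs coincide and all agents start at a common minimizer. On every bounded-degree expander with $N$ agents, fixed datasets can keep any prescribed agent at time-averaged distance $N^{c}$ from the average forever. On nearly Ramanujan graphs, including random regular graphs, we determine the exact worst-case exponent. On a particular family of expanders, the effect occurs even for the common cost $\frac{\mu}{2}\|x\|^2$, for $e^{\sqrt N}$ rounds. In all these instances, removing the clipping makes the distance bounded.

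## I. Introduction

In distributed learning, agents train a common model by combining computations on their own data with messages from their neighbors. Local training lowers the number of messages [2], while clipped and noisy gradients limit what the messages reveal [3]. Ren et al. [1] combine these techniques in LT-ADMM-DP. They bound the time-averaged gradient at the average model, using a bound on the mean-square disagreement.

No agent holds the average model, however, and a mean-square bound allows one agent to be $\sqrt N$ times farther away than a typical one. Colla and Hendrickx [4] point out this gap for EXTRA [5] and compute worst-agent errors numerically after a fixed number of iterations. Related amplification effects are known for externally disturbed vehicle strings [7]. Tegling, Bamieh and Sandberg [8] show that second-order consensus is destabilized by complex Laplacian eigenvalues near the origin. Our graphs are undirected and our consensus dynamics are stable, but the same region of the complex plane drives our analysis.

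With fixed data, one might expect large individual errors to be confined to the first rounds. Clipping biases stochastic gradients [9], but the bridge variables of ADMM cancel any constant difference between the agents' biases. What they cannot cancel is a bias that keeps oscillating. Clipped gradients need not form a gradient field [10], and we show that they can sustain such an oscillation, which the network then focuses on one agent. To our knowledge, this long-run effect has not been studied. Our contributions are as follows.

- On every bounded-degree expander, we construct fixed datasets with identical local costs that keep a prescribed agent polynomially far from consensus, on average over arbitrarily long horizons.
- On nearly Ramanujan graphs, we prove matching bounds $N^{\theta\pm o(1)}$. The exponent is explicit and does not depend on the gradient stepsize, the clipping threshold or the privacy noise.
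- We show that strong convexity does not prevent the effect, and that the exponent can still approach the ceiling $1/2$.

Section II states the problem and Section III designs the datasets. Sections IV and V present the main results, which are proved in the Appendix. Section VI evaluates the exponent, and Section VII concludes.

## II. Problem Formulation and Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\mathbf e_i$ for a standard basis vector. The graph Laplacian is $\mathcal L$, its pseudoinverse is $\mathcal L^+$, and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. Positive constants $c,C$ may depend on the fixed parameters, but not on $N$, the horizon or the agent.

### B. Problem formulation

Agent $i$ has sample losses $f_{i,1},\dots,f_{i,m}:\mathbb R^n\to\mathbb R$ with mean $f_i$. The agents seek a common minimizer of $F=\frac1N\sum_i f_i$. From $x_{i,0}=z_{ij,0}=0$, round $k$ of LT-ADMM-DP sets $\phi^0_{i,k}=x_{i,k}$ and computes

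$$
\begin{aligned}
\phi^{t+1}_{i,k}&=\phi^t_{i,k}-\gamma g^t_{i,k}-\beta\sum_{j\in\mathcal N_i}(\rho x_{i,k}-z_{ij,k}),\qquad 0\le t<\tau,\\
x_{i,k+1}&=\phi^\tau_{i,k},\qquad z_{ij,k+1}=\tfrac12(z_{ij,k}-z_{ji,k})+\rho x_{j,k+1}.
\end{aligned}\tag{1}
$$

To form $g^t_{i,k}$, the agent applies $\operatorname{Clip}(g)=\zeta g/(\zeta+\|g\|)$ to a fresh minibatch gradient at $\phi^t_{i,k}$, and adds independent $\mathcal N(0,\sigma_e^2I)$ noise. All parameters stay fixed as $N$ grows, and we set $b=\beta\tau\rho$.

**Assumption 1.** The graph is connected and undirected, its degrees are at most $d$, and its nonzero Laplacian eigenvalues lie in $[\lambda_*,2/b)$. The constants $d$ and $\lambda_*>0$ do not depend on $N$.

The upper limit $2/b$ is the condition on $\beta$ in [1, Theorem 1].

**Definition 1.** An instance is *homogeneous* if all $f_i$ equal one smooth function that has a minimizer, and the expected norm of the minibatch gradient error is everywhere at most some $\sigma_g<\zeta/8$.

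Such instances satisfy the assumptions of [1] on costs and stochastic gradients, with no gradient variation across agents. With $\bar x_k=\frac1N\sum_i x_{i,k}$, we study

$$
D_K(i)=\frac1K\sum_{k=0}^{K-1}\mathbb E\|x_{i,k}-\bar x_k\|.
$$

### C. Network gain

Let $W=I-\frac b2\mathcal L$, and define

$$
H(\xi)=\xi(1-\xi)\big(I-\xi(2-\xi)W\big)^{-1}\Pi=\sum_{l\ge1}H_l\xi^l,\qquad
\Gamma_i(\omega)=\|H(e^{\mathrm i\omega})\mathbf e_i\|_1,
$$

where the inverse is taken on $\mathbf 1^\perp$. These matrices are symmetric. Up to sign, $H$ is the transfer function from gradients to disagreement, and it coincides with that of EXTRA [5], [6].

**Lemma 1.** Under Assumption 1, for all datasets, batch sizes, $i$ and $k$,

$$
\frac1N\sum_j\mathbb E\|x_{j,k}-\bar x_k\|^2\le C,\qquad
\mathbb E\|x_{i,k}-\bar x_k\|\le C+C\log N\max_{0\le\omega\le\pi}\Gamma_i(\omega).
$$

In particular, each term of $D_K(i)$ is at most $C\sqrt N$. We always take $K\ge N$, so an overshoot lasting $O(\log N)$ rounds contributes only $o(1)$ to $D_K(i)$.

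## III. Instance Design

Our instances use batch size one. Replacing $(f_{i,h},\gamma,\sigma_e)$ by $(f_{i,h}/\zeta,\gamma\zeta,\sigma_e/\zeta)$, we assume $\zeta=1$ in all constructions and proofs. The expected update direction of agent $i$ is

$$
\Psi_i(x)=\frac1m\sum_h\operatorname{Clip}(\nabla f_{i,h}(x)).
$$

The following building block changes $\Psi_i$ without changing $f_i$.

**Lemma 2.** Let $y,v$ be distinct coordinates, and let $\varphi:\mathbb R\to[-\frac16,\frac16]$ be Lipschitz. There are three losses that sum to zero and whose clipped gradients sum to $\varphi(y)\mathbf e_v$. Their gradients have norm at most $3$ and are $C\operatorname{Lip}(\varphi)$-Lipschitz.

*Proof.* Choose $A$ with $A'\ge0$ and
$$\sqrt{1+A'(y)^2}=\frac{6}{2+3\varphi(y)}-1\in[1.4,3].$$
Take the losses $v+A(y)$, $v-A(y)$ and $-2v$. The first two clipped gradients sum to $(\frac23+\varphi)\mathbf e_v$, and the third is $-\frac23\mathbf e_v$. Finally, $A'$ is a smooth function of $\varphi\in[-\frac16,\frac16]$. ∎

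Given $m\ge400$, a frequency $\omega\in(0,\pi)$ and signs $\varsigma_i$, the *drifting instance* on $\mathbb R^2\ni(y,v)$ gives agent $i$:

- $m-4$ copies of the loss $-y/20$;
- one loss $(m-4)y/20$;
- the triple of Lemma 2 with $\varphi(y)=\frac16\varsigma_i\cos(\nu y)$.

Creating bias through a rare large gradient is a standard device [9]. Here $f_i\equiv0$, $\sigma_g\le\frac1{10}+\frac9m<\frac18$, and

$$
\Psi_i(y,v)=\Big(-c_m,\ \frac{\varsigma_i}{6m}\cos\nu y\Big),\tag{2}
$$

with a constant $c_m\in[\frac1{25},\frac1{21}]$. We set $\nu=\omega/(\gamma\tau c_m)$. The coordinate $y$ then acts as a common clock, and each agent feels a force of frequency $\omega$ in the direction $v$.

## IV. Disagreement Analysis

**Theorem 1.** Let Assumption 1 hold, and fix any $\gamma,\zeta,L>0$, $\tau\ge1$ and $\sigma_e\ge0$. There is $c>0$ such that, for all large $N$ and every agent $o$, some homogeneous instance satisfies

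$$
D_K(o)\ge N^{c}\qquad\text{for every }K\ge N .
$$

The instance has $n=2$, $f_i\equiv0$, $L$-smooth sample losses, and $m$ independent of $N$. Without clipping, it satisfies $D_K(i)\le C$ for all $i$ and $K$.

We next identify the exponent on the best regular expanders. Fix $d\ge3$ and let $q=d-1$. A sequence of connected $d$-regular graphs is *nearly Ramanujan* if all adjacency eigenvalues other than $d$ have modulus at most $2\sqrt q+o(1)$. Random $d$-regular graphs have this property with probability tending to one [12].

Suppose that $b(d+2\sqrt q)<2$. For $\omega\in[0,\pi]$, let $\alpha_\omega$ be the root of smaller modulus of

$$
q\alpha^2-(d-\lambda_\omega)\alpha+1=0,\qquad
\lambda_\omega=\frac{4(1-\cos\omega)}{b\,(2-e^{\mathrm i\omega})},\tag{3}
$$

and define

$$
\vartheta(\omega)=\log_q(q|\alpha_\omega|),\qquad \theta(d,b)=\max_{0\le\omega\le\pi}\vartheta(\omega).
$$

**Theorem 2.** Consider a nearly Ramanujan sequence with $b(d+2\sqrt q)<2$. Fix $n\ge2$, $\gamma,\zeta>0$, $\tau\ge1$ and $\sigma_e\ge0$, and let $\theta=\theta(d,b)$.

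1. All instances satisfy $D_K(i)\le N^{\theta+o(1)}$, uniformly in $i$ and $K$.
2. For every agent $o$, some homogeneous instance satisfies $\inf_{K\ge N}D_K(o)\ge N^{\theta-o(1)}$.
3. We have $0<\theta<\frac12$, and $\theta(d,b)\to\frac12$ as $b\to0$.

**Remark 1.** The effect depends on the consensus scheme as well as on clipping. Let $U_k$ stack the vectors $\gamma\sum_tg^t_{i,k}$. Suppose they are combined by gradient tracking [13], that is, $X_{k+1}=WX_k-Y_k$ and $Y_k=WY_{k-1}+U_k-U_{k-1}$. Then $H_l$ becomes $(lW^{l-1}-(l-1)W^{l-2})\Pi$. Since $W$ is stochastic,
$$\|W^l\Pi\mathbf e_i\|_1\le\min\{2,\sqrt N(1-b\lambda_*/2)^l\}.$$
The proof of Lemma 1 then gives $D_K(i)\le C\log^2N$ for all datasets.

## V. Strongly Convex Costs

The drifting instance moves along a flat direction of $F$. We now replace this drift by a small closed orbit. Let $\mathcal T_D$ be the complete binary tree of depth $D$, with its leaves joined by a cubic expander. It has $N=2^{D+1}-1$ vertices and satisfies Assumption 1 for $b<1/4$.

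**Theorem 3.** Fix $b<1/4$, $\mu,\zeta>0$, $\tau\ge1$ and $\sigma_e\ge0$. There are $c,\gamma_0>0$ such that the following holds for each $\gamma\in(0,\gamma_0]$ and all large $D$. Some homogeneous instance on $\mathcal T_D$, with $n=3$ and $f_i(x)=\frac\mu2\|x\|^2$, satisfies at the root $o$

$$
D_K(o)\ge N^c,\qquad \frac1K\sum_{k<K}\mathbb EF(x_{o,k})\ge N^{2c},\qquad N\le K\le e^{\sqrt N}.
$$

Meanwhile, with probability $1-o(1)$, $\|\nabla F(\bar x_k)\|\le\zeta/1000$ for all $k<K$. Without clipping, $D_K(i)\le C$ for all $i$ and $K$. Any $c<\theta(3,b)$ is possible if $\tau$ is sufficiently large, with $b$ fixed.

**Remark 2.** Only two datasets are used, one for the leaves and one for all other agents, and neither depends on $N$. By Theorem 2(3), the exponent $1/2$ that follows from mean-square analysis cannot be lowered uniformly over the parameters, even for this cost. In Theorems 2 and 3, the smoothness of individual samples depends on $\gamma$ but is bounded in $N$. The assumptions of [1] constrain only the smoothness of $f_i$.

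## VI. Numerical Results

Table I evaluates (3) for $d=3$ at single frequencies, so each row gives a lower bound on $\theta$. The first row corresponds to the values $\beta=\rho=0.1$ and $\tau=4$ used in [1], for which $0.46<\theta<0.5$.

*Table I. Values of the exponent.*

| $b$ | $\omega$ | $\lambda_\omega$ | $\lvert\alpha_\omega\rvert$ | $\vartheta(\omega)$ |
|---|---|---|---|---|
| 0.04 | 0.07 | $0.2431+0.0170\,\mathrm i$ | 0.6885 | 0.462 |
| 0.2 | 0.16 | $0.2461+0.0387\,\mathrm i$ | 0.6671 | 0.416 |

These are asymptotic worst-case exponents. Our constants are not optimized, and we make no claim about small networks or typical data.

## VII. Concluding Remarks

We showed that clipping can turn fixed data into a lasting oscillation, which LT-ADMM-DP concentrates on one agent while the mean-square disagreement stays bounded. We also determined the worst-case exponent on nearly Ramanujan graphs. It remains open whether Theorem 3 extends to every expander, to unbounded horizons, and to convex sample losses.

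## Appendix

### A. Preliminary transformation

Subtracting the updates of $z_{ij}$ and $z_{ji}$ in (1) and summing over rounds gives
$$z_{ij,k}=\rho x_{j,k}+\frac\rho2\sum_{l<k}(x_{j,l}-x_{i,l}).$$
Let $X_k$ and $U_k$ stack $x_{i,k}$ and $u_{i,k}=\gamma\sum_tg^t_{i,k}$. Then

$$
X_{k+1}=X_k-U_k-b\mathcal L\Big(X_k+\tfrac12\sum_{l<k}X_l\Big).
$$

Taking generating functions yields

$$
\bar x_{k+1}=\bar x_k-\bar u_k,\qquad \Pi X_k=-\sum_{l=1}^kH_lU_{k-l}.\tag{4}
$$

Each eigenvalue $w$ of $W$ on $\mathbf 1^\perp$ lies in $(0,1-b\lambda_*/2]$, and both roots of $1-2w\xi+w\xi^2$ have modulus $w^{-1/2}$. Hence, for some $\kappa<1$,

$$
\|H_l\|\le C\kappa^l,\qquad \|H_l\mathbf e_i\|_1\le C\sqrt N\kappa^l,\qquad \Gamma_i(\omega)\le C\omega\sqrt N.\tag{5}
$$

With $\mathcal R(\lambda)=(\mathcal L-\lambda)^{-1}\Pi$ and $\xi=e^{\mathrm i\omega}\neq1$, substitution gives

$$
H(\xi)=\frac{2(1-\xi)}{b(2-\xi)}\mathcal R(\lambda_\omega)=-\frac{\xi}{1-\xi}\lambda_\omega\mathcal R(\lambda_\omega).\tag{6}
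$$

For the local iterates, define $\Delta^t_{i,k}=\phi^t_{i,k}-\bar x_k-\frac t\tau(\bar x_{k+1}-\bar x_k)$. The penalty term in (1) is constant within a round, so

$$
\Delta^t_{i,k}=\big(1-\tfrac t\tau\big)[\Pi X_k]_i+\tfrac t\tau[\Pi X_{k+1}]_i+\tfrac t\tau u_{i,k}-\gamma\sum_{t'<t}g^{t'}_{i,k}.
$$

By (4), $g\mapsto\Delta$ is a linear filter that acts coordinatewise and is invariant under shifts of the round. By (5), it has the following properties, where $C_0$ depends only on $b\lambda_*$.

- **(P1)** An input that depends only on $k$ produces zero output.
- **(P2)** If the input has root mean square over agents at most $a$ at every step, the output has root mean square at most $C_0\gamma\tau a$.
- **(P3)** Pairwise orthogonal scalar inputs of $L^2$ norm at most $a$ produce outputs of $L^2$ norm at most $C_0\gamma\sqrt\tau a$ at every agent. Inputs more than $T$ rounds old contribute at most $\kappa^T$ times this bound.

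Write $g^t_{i,k}=\Psi_i(\phi^t_{i,k})+\eta^t_{i,k}$, where for general batch sizes $\Psi_i$ is the expected clipped gradient. The terms $\eta$ are conditionally centered and conditionally independent across agents, hence orthogonal. Each coordinate has second moment at most $\sigma^2=1+\sigma_e^2$.

*Proof of Lemma 1.* Since $\|\Psi_i\|\le1$, the first bound follows from (P2) and (P3). For the second, $\eta$ contributes at most $C$ by (P3), and $\Psi$ contributes at most $\gamma\tau\sum_l\|H_l\mathbf e_i\|_1$. By Cauchy's formula, each term is at most $\max_\omega\Gamma_i(\omega)$. By (5), the terms with $l>C\log N$ have a bounded sum. ∎

### B. Key bounds

**Lemma 3.** Let Assumption 1 hold and fix $\omega_0\in(0,\pi)$. There is $c>0$ such that $\max_{0\le\omega\le\omega_0}\Gamma_o(\omega)\ge N^c$ for all large $N$ and all $o$.

*Proof.* We use a Phragmén–Lindelöf argument. Let $r=\min\{\lambda_*/2,|\lambda_{\omega_0}|\}$. On the disc $|\lambda|\le r$, the function

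$$
Q(\lambda)=\lambda\mathcal R(\lambda)\mathbf e_o=\sum_{p\ge1}\lambda^p(\mathcal L^+)^p\mathbf e_o
$$

is analytic, and $\|Q\|_1\le\sqrt N\|Q\|\le\sqrt N$. For $\operatorname{Re}\lambda<0$ we have $\mathcal R(\lambda)=\int_0^\infty e^{\lambda t}e^{-t\mathcal L}\Pi\,dt$. Since $e^{-t\mathcal L}$ is stochastic, $\|Q\|_1\le4$ whenever $|\arg\lambda|\ge2\pi/3$.

By (3), $|\lambda_\omega|$ increases strictly with $\omega$, and $\arg\lambda_\omega\in[0,\pi/6]$. Let $M$ be the larger of $4$ and the maximum of $\|Q\|_1$ on the part of this curve in the disc. The curve splits the sector $|\arg\lambda|\le2\pi/3$ into two regions, contained respectively in $|\arg\lambda\mp\pi/4|\le5\pi/12$. On these regions, apply the maximum principle to

$$
Q(\lambda)\exp\big(-A(e^{\mp\mathrm i\pi/4}\lambda/r)^{7/6}\big),\qquad A=\frac{\log N}{2\cos(35\pi/72)}.
$$

Its norm is at most $M$ on the curve and the rays, and at most $1$ on $|\lambda|=r$. Thus, throughout the disc,

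$$
\|Q(\lambda)\|_1\le M\exp\big(A(|\lambda|/r)^{7/6}\big).\tag{7}
$$

Next, for an integer $\ell$, set
$$S=\frac1\ell\sum_{j=0}^{\ell-1}(I-\mathcal L/d)^j,\qquad p=\Big\lfloor\frac{\log(N/2)}{\ell\log(d+1)}\Big\rfloor.$$
The probability vector $S^p\mathbf e_o$ is supported on at most $N/2$ vertices, so $\|\Pi S^p\mathbf e_o\|_1\ge1$. Telescoping shows that $\mathcal LS$ has $\ell_1$ operator norm at most $2d/\ell$. Since $\Pi S^p=(\mathcal LS)^p(\mathcal L^+)^p$, we get $\|(\mathcal L^+)^p\mathbf e_o\|_1\ge(\ell/2d)^p$.

Cauchy's estimate on the circle $|\lambda|=2ed/\ell\le r$, together with (7), now gives

$$
\log M\ge p-A\big(2ed/(\ell r)\big)^{7/6}.
$$

The two terms have orders $\ell^{-1}\log N$ and $\ell^{-7/6}\log N$. For a large fixed $\ell$, the right side is therefore at least $c'\log N$ with $c'>0$. So $M>4$ is attained on the curve, and (6) gives $\Gamma_o(\omega)\ge M/2$ there. ∎

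**Lemma 4.** In the setting of Theorem 2, statement 3 holds and $\max_{i,\omega}\Gamma_i(\omega)\le N^{\theta+o(1)}$. If $J\subset(0,\pi)$ is a nondegenerate closed interval on which $\vartheta>0$, then $\max_J\Gamma_o\ge N^{\min_J\vartheta-o(1)}$ for every $o$.

*Proof.* The roots in (3) have product $1/q$. Their moduli are equal only if $\lambda_\omega\in[d-2\sqrt q,d+2\sqrt q]$. This never happens, since $\lambda_0=0$, $\lambda_\pi=8/(3b)$, and all other values are nonreal. Hence $\theta<1/2$.

The map $\alpha\mapsto\lambda=d-q\alpha-1/\alpha$ vanishes at $1/q$ with positive derivative, and $\lambda_\omega=2\omega^2/b+O(\omega^3)$. So $\vartheta(\omega)>0$ for all small $\omega>0$. Taking $\omega=\sqrt{bd/2}$ and $b\to0$ gives $\lambda_\omega\to d$ and $\vartheta(\omega)\to1/2$.

Let $A_r$ count nonbacktracking walks of length $r$. The recursions $A_2=A_1^2-dI$ and $A_{r+1}=A_1A_r-qA_{r-1}$, $r\ge2$, give

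$$
Z(\alpha):=\sum_{r\ge0}\alpha^r\Pi A_r\mathbf e_o=\frac{1-\alpha^2}{\alpha}\,\mathcal R(d-q\alpha-1/\alpha)\mathbf e_o.\tag{8}
$$

For fixed $a<q^{-1/2}$ and large $N$, the spectral assumption makes $Z$ analytic on $|\alpha|\le a$, with $\|Z\|\le C_a$. Counting walks and using Cauchy's estimate, we obtain

$$
\|\Pi A_r\mathbf e_o\|_1\le\min\{3q^r,\ C_a\sqrt N a^{-r}\}.
$$

As in Lubetzky and Peres [11], we use the first bound up to $r=\log_qN$ and the second afterwards. Letting $a\uparrow q^{-1/2}$ gives

$$
\|Z(\alpha)\|_1\le N^{\max\{0,\log_q(q|\alpha|)\}+o(1)},\tag{9}
$$

uniformly on compact subsets of $|\alpha|<q^{-1/2}$. With (6) and (8), this proves the upper bound.

For the lower bound, choose a closed annulus $\mathcal A\subset\{q^{-1}<|\alpha|<q^{-1/2}\}$. Let its interior contain the simple arc $E=\{\alpha_\omega:\omega\in J\}$ and a circle $O$, centered at zero and disjoint from $E$. The function

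$$
V_N(\alpha)=\frac{\log\|Z(\alpha)\|_1}{\log N}-\log_q(q|\alpha|)
$$

is subharmonic on $\mathcal A$, and at most $o(1)$ there by (9).

For $r=\lfloor\log_qN\rfloor-2$, the vector $A_r\mathbf e_o$ has nonnegative integer entries with sum $dq^{r-1}\le N/2$. Hence $\|\Pi A_r\mathbf e_o\|_1\ge q^r$, and Cauchy's estimate gives $\max_OV_N\ge-o(1)$.

A subharmonic function is bounded by the average of its boundary values under harmonic measure [14, Ch. 4]. In the connected domain $\operatorname{int}\mathcal A\setminus E$, the arc $E$ has harmonic measure at least a fixed $h>0$ from every point of $O$. If $\max_EV_N\le-\epsilon$ along a subsequence, then $\max_OV_N\le-h\epsilon+o(1)$, a contradiction. Thus $\max_EV_N\ge-o(1)$. The scalar factors in (6) and (8) are bounded above and below on $J$, which completes the proof. ∎

The next lemma shows that fixed datasets realize the gain $\Gamma_o(\omega)$ indefinitely, despite the noise in the agents' clocks.

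**Lemma 5.** Let Assumption 1 hold and fix $\omega_0<\pi$. There are constants $m,c,C$ such that, for large $N$, every $o$ and every $\omega\in[N^{-1/2},\omega_0]$, some drifting instance satisfies $D_K(o)\ge c\,\Gamma_o(\omega)-C$ for all $K\ge N$.

*Proof.* Write $\langle Y_k\rangle=\frac1K\sum_{k<K}\mathbb EY_k$. Let $y^t_{j,k}$ be the first coordinate of $\phi^t_{j,k}$, and set

$$
\psi_k=\nu\bar y_k,\qquad w_{j,k}=\frac1\tau\sum_t\cos(\nu y^t_{j,k}),\qquad \chi_j=\langle e^{\mathrm i\psi_k}w_{j,k}\rangle,
$$

with $w_{j,k}=0$ for $k<0$. The estimates in Steps (i) and (ii) are uniform in $m$, the signs and $K\ge N$.

*Step (i): the common phase.* By (2), (4) and orthogonality,

$$
\mathbb E|\psi_{k+l}-\psi_k-l\omega|\le C\omega\sqrt{l/N}.\tag{10}
$$

Shifting the time average by one round gives
$$2\sin\omega\,|\langle e^{2\mathrm i\psi_k}\rangle|\le C\omega/\sqrt N+2/K.$$
Hence $\langle e^{2\mathrm i\psi_k}\rangle=o(1)$.

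*Step (ii): the individual phases.* Let $T=\lceil\log N\rceil$. For $k\ge T$, let $G^t_{j,k}$ be the part of the first coordinate of $\nu\Delta^t_{j,k}$ produced by the Gaussian noise of rounds $k-T,\dots,k$. It is a centered Gaussian, independent of $\psi_{k-T}$. Its variance $s_{j,t}^2\le C$ depends neither on $k$ nor on the signs.

The clipped $y$-gradient equals $-1/21$ except with probability at most $4/m$, so its variance is at most $16/m$. By (P1), (P3) and (10),

$$
\mathbb E\big|\nu y^t_{j,k}-\psi_k-\omega t/\tau-G^t_{j,k}\big|\le Cm^{-1/2}+o(1).
$$

Insert this approximation into $\chi_j$ and expand the cosine. One of the two resulting terms contains $e^{\mathrm i(2\psi_k+G^t_{j,k})}$. Its time average is $o(1)$: replace $\psi_k$ by $\psi_{k-T}+T\omega$ using (10), then apply independence and Step (i). The other term gives

$$
|\chi_j-\chi_j^\circ|\le Cm^{-1/2}+o(1),\qquad
\chi^\circ_j=\frac1{2\tau}\sum_te^{-\mathrm i\omega t/\tau}e^{-s_{j,t}^2/2}.
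$$

Moreover, $\operatorname{Re}(e^{\mathrm i\omega/2}\chi_j^\circ)\ge c_0:=\frac12e^{-C}\cos(\omega_0/2)>0$. Fix $m$ so that $|\chi_j-\chi_j^\circ|\le c_0/4$ for large $N$.

*Step (iii): focusing.* By (10), for every $l\ge1$,

$$
\big|\langle e^{\mathrm i\psi_k}w_{j,k-l}\rangle-e^{\mathrm il\omega}\chi_j\big|\le C\sqrt{l/N}+l/K.
$$

After multiplication by $\|H_l\mathbf e_o\|_1\le C\sqrt N\kappa^l$, these errors have a bounded sum. Thus (2), (4) and (P3) give

$$
\langle e^{\mathrm i\psi_k}(v_{o,k}-\bar v_k)\rangle=-\frac{\gamma\tau}{6m}\sum_j\varsigma_jH(e^{\mathrm i\omega})_{oj}\chi_j+O(1).
$$

Choose the $\varsigma_j$ to be the signs of the real parts of $H(e^{\mathrm i\omega})_{oj}\chi_j^\circ$, or of the imaginary parts, whichever have the larger absolute sum. This choice does not depend on $K$. The displayed sum then has modulus at least $(c_0/2-c_0/4)\Gamma_o(\omega)$, while the left side has modulus at most $D_K(o)$. ∎

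### C. Proofs of Theorems 1 and 2

For Theorem 1, choose $\omega_0$ so small that the sample losses are $L$-smooth for $\omega\le\omega_0$, as Lemma 2 permits. Lemma 3 supplies such a frequency with $\Gamma_o(\omega)\ge N^{c'}$. By (5), it exceeds $N^{-1/2}$ for large $N$, so Lemma 5 applies. Without clipping, all gradients are conditionally centered with bounded second moments, and (P3) gives $D_K(i)\le C$.

For Theorem 2, statement 1 follows from Lemmas 1 and 4, and statement 3 is part of Lemma 4. For statement 2, take $\epsilon\in(0,\theta)$ and an interval $J\subset(0,\pi)$ on which $\vartheta>\theta-\epsilon$. Lemmas 4 and 5 give the lower bound $N^{\theta-\epsilon-o(1)}$, with any extra coordinates left unused. Let $\epsilon$ tend to zero slowly with $N$. ∎

### D. Proof of Theorem 3

*Step (i): the graph and the parameters.* Number the levels of $\mathcal T_D$ from the leaves, $s=0$, to the root, $s=D$. The degrees are at most $4$, so $\|\mathcal L\|\le8<2/b$.

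For the spectral gap, let $f$ have zero mean on the leaves. Let $a_s$ be its Euclidean norm on level $s$, and $e_s^2$ the sum of its squared differences between levels $s$ and $s+1$. Then $a_0^2\le Cf^\top\mathcal Lf$ and $\sqrt2a_{s+1}\le a_s+e_s$. Hence $\|f\|^2\le Cf^\top\mathcal Lf$, and Assumption 1 holds.

Use $\vartheta$ with $d=3$. Take $\omega$ and $\delta\in(0,\frac14]$ such that $\vartheta>0$ on
$$J=[(1-2\delta)\omega,(1+2\delta)\omega]\subset(0,\pi).$$
Rescale a fixed smooth bump to obtain $\hat B(\omega')=\sum_{l\in\mathbb Z}B_le^{\mathrm il\omega'}$, supported in $J$ and equal to $1$ for $|\omega'-\omega|\le\delta\omega$. For an absolute constant $C_1$,

$$
\sum_l|B_l|\le C_1,\qquad \sum_l|lB_l|\le \frac{C_1}{\delta\omega}.\tag{11}
$$

Set $m=1000$. We require

$$
2C_0C_1\cdot\frac{24m\sigma\omega}{\sqrt\tau}\le\frac{\sqrt\delta}{64}.\tag{12}
$$

For any $\tau$, this holds with $\delta=1/4$ and small $\omega$. Alternatively, first choose $J$ with $\min_J\vartheta$ close to $\theta(3,b)$, and then take $\tau$ large. Fix $0<c<c'<\min_J\vartheta$.

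We will choose $\varepsilon<1/8$ small in terms of $\delta$, then $\gamma$ small, and finally $N$ large. Below, constants $C$ do not depend on $\gamma$, and the constants in $O(\varepsilon)$ are absolute.

*Step (ii): the instance.* Write $x=(y,y',v)$ and let $R=\varepsilon^3/(3m\mu)$. Let $\varrho(x)$ be the distance from $x$ to the circle $\{(R\sin\Theta,R-R\cos\Theta,0)\}$, divided by $R$. Put
$$\Omega=\frac{\gamma\tau}{24mR},\qquad \nu=\frac{\omega}{\Omega R},\qquad F_{\rm out}=\frac\mu2(\|x\|-3R)_+^2.$$
Take the following losses.

- Two triples from Lemma 2 produce the rotation $\frac1{24R}(y'-R,-y,0)$, with entries truncated to $[-\frac16,\frac16]$.
- One triple is $(V,V,-2V)$, where $V=R\varrho^2/2$ for $\varrho\le1/4$. Extend $V$ smoothly so that it is constant for $\varrho\ge1/2$ and $\|\nabla V\|\le1$. For $\varrho\le1/4$, the clipped gradients sum to a vector along $\nabla\varrho$ of length $2\varrho^2/((1+\varrho)(1+2\varrho))\in[\varrho^2,2\varrho^2]$.
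- One triple from Lemma 2 produces $\varsigma_i\varepsilon^3\cos(\nu y)\mathbf e_v$, where $\varsigma_i=1$ at the leaves and $0$ elsewhere.
- One loss is $m(F-F_{\rm out})$. Its gradient has norm at most $\varepsilon^3$.

Pad the list with zero losses, and add $F_{\rm out}$ to all $m$ samples. Then $f_i=F$ and $\sigma_g\le38/m<1/8$. On $\|x\|\le3R$, both $F_{\rm out}$ and the truncation are inactive. Let $\Psi$ be the field $\Psi_i$ of a nonleaf agent. Its Lipschitz constant does not depend on $\gamma$.

*Step (iii): the average rotates.* Let $\mathcal E$ be the event that, at every step of the first $K$ rounds,
$$\Big\|\frac1N\sum_i\eta_{i,k}^t\Big\|\le\gamma,\qquad \frac1N\sum_i\|\eta^t_{i,k}\|^2\le C.$$
Hoeffding's inequality and Gaussian tail bounds give $\Pr(\mathcal E^c)\le CKe^{-\gamma^2N/C}=o(1)$.

Work on $\mathcal E$. By (P2), $\phi^t_{i,k}-\bar x_k$ has root mean square at most $C\gamma$. If $\varrho(\bar x_k)\le\varepsilon$, then $\bar x_k$ is at least $R/2$ inside the ball $\|x\|\le3R$. Since all fields are bounded, it follows that

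$$
\Psi_i(\phi^t_{i,k})=\Psi(\bar x_k)+\frac{\varsigma_i\varepsilon^3}{m}\cos(\nu y^t_{i,k})\mathbf e_v+r^t_{i,k},\qquad
\frac1N\sum_i\|r^t_{i,k}\|^2\le C\gamma^2.\tag{13}
$$

The rotation is tangent to the level sets of $\varrho$. For $\varrho\in[\varepsilon/2,\varepsilon]$, the attraction to the circle is at least $\varepsilon^2/(4m)$, while the remaining terms are at most $2\varepsilon^3/m+C\gamma$. The average starts on the circle and moves by at most $C\gamma$ per round. For small $\gamma$, induction therefore gives $\varrho(\bar x_k)\le\varepsilon$ for all $k\le K$. In particular, $\|\nabla F(\bar x_k)\|\le3\mu R<1/1000$.

The angle $\Theta_k$ of $\bar x_k$ and the phase $\psi_k=\nu\bar y_k$ then satisfy

$$
\Theta_{k+1}-\Theta_k=\Omega(1+O(\varepsilon)),\qquad
\psi_{k+1}-\psi_k=\omega(\cos\Theta_k+O(\varepsilon)).\tag{14}
$$

*Step (iv): the leaves oscillate in the band $J$.* Let $w_k$ be the average of $\cos(\nu y^t_{i,k})$ over leaves and local steps, and let
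$$w_k^\circ=\frac1\tau\sum_t\cos\big(\psi_k+\tfrac t\tau(\psi_{k+1}-\psi_k)\big).$$
Extend both by zero outside $0\le k<K$. More than half of the agents are leaves. Applying (P1)–(P3) to the $y$-coordinate, with (13), gives

$$
\mathbb E\big[1_{\mathcal E}|w_k-w^\circ_k|\big]\le2C_0\frac{24m\sigma\omega}{\sqrt\tau}+C\gamma.\tag{15}
$$

By (14), at least $K\sqrt\delta/4$ rounds have $\cos\Theta_k\ge1-\delta$ and lie farther than $\varepsilon/\Omega$ from both ends of the horizon. Fix such a round, and put $\omega_k=\omega\cos\Theta_k$. For $|l|\le\varepsilon/\Omega$, (14) gives

$$
w^\circ_{k-l}=\frac1\tau\sum_t\cos\big(\psi_k+(t/\tau-l)\omega_k\big)+O\big(\varepsilon\omega(|l|+1)\big).
$$

Since $\hat B(\omega_k)=1$ and $\hat B(-\omega_k)=0$, convolution with $B$ maps the main term to a number of modulus
$$\frac{\sin(\omega_k/2)}{2\tau\sin(\omega_k/(2\tau))}\ge\frac1\pi.$$
By (11), the errors and the remaining lags contribute at most $O(\varepsilon/\delta)+C\gamma$. Thus $|(B*w^\circ)_k|\ge1/4$ for small $\varepsilon$ and $\gamma$. Combining this with (11), (12) and (15), we obtain

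$$
\mathbb E\big[1_{\mathcal E}\|B*w\|_1\big]\ge K\sqrt\delta/32.\tag{16}
$$

*Step (v): the tree focuses the oscillation.* For $0\le k<K$, let $p_{s,k}$ be the average of the $v$-coordinate of $\Psi_i(\phi^t_{i,k})-\Psi(\bar x_k)$ over level $s$ and over $t$. Extend it by zero, and let $\bar p_k$ be the corresponding average over all agents. On $\mathcal E$, (13) gives

$$
|p_{0,k}-\varepsilon^3w_k/m|\le C\gamma,\qquad
|p_{s,k}|\le\min\{2,C\gamma2^{s/2}\}\quad(s\ge1).\tag{17}
$$

The vector $H_l\mathbf e_o$ is constant on levels and sums to zero. Define $Y_k=\sum_{l,j}(H_l)_{oj}\,p_{s(j),k-l}$, where $s(j)$ is the level of $j$. By (4), (5) and (P3),

$$
\mathbb E|v_{o,k}-\bar v_k+\gamma\tau Y_k|\le C\quad(k<K),\qquad \sum_{k\ge K}|Y_k|\le C\sqrt N.\tag{18}
$$

Define $P_0=1$, $P_1=1-\lambda$ and $P_{s+1}=(3-\lambda)P_s-2P_{s-1}$. The vector $P$ with value $P_s$ on level $s$ satisfies $(\mathcal L-\lambda)P=P_*\mathbf e_o$, where $P_*=(2-\lambda)P_D-2P_{D-1}$. For nonreal $\lambda$, therefore,
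$$\mathcal R(\lambda)\mathbf e_o=\frac{P}{P_*}+\frac{\mathbf 1}{N\lambda}.$$
Let hats denote generating functions at $\xi=e^{\mathrm i\omega'}$, with $\omega'\in J$ and $\lambda=\lambda_{\omega'}$. Then (6) yields

$$
\sum_{s=0}^D2^{-s}P_s\,\hat p_s=-\frac{2^{-D}P_*}{\lambda}\Big(\frac{1-\xi}{\xi}\hat Y+\hat{\bar p}\Big).\tag{19}
$$

The characteristic roots of the recursion for $P_s$ are $1/\alpha_{\omega'}$ and $2\alpha_{\omega'}$, and the first has larger modulus. Hence $|2^{-s}P_s|\le C2^{-c's}$ on a fixed complex neighborhood of $J$. By Cauchy's estimates, the same bound holds for the $C^2$ norm of $\hat B\,2^{-s}P_s$, and thus for the absolute sum of its Fourier coefficients. The multipliers on the right of (19) are treated in the same way. Multiplying (19) by $\hat B$ and applying Young's inequality gives

$$
\|B*p_0\|_1\le C\sum_{s\ge1}2^{-c's}\|p_s\|_1+CN^{-c'}(\|Y\|_1+2K).
$$

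By (17), on $\mathcal E$ the sum over $s$ is at most $K$ times a quantity that vanishes with $\gamma$, uniformly in $D$. For small fixed $\gamma$ and large $N$, (16) and (17) therefore imply
$$\mathbb E[1_{\mathcal E}\|Y\|_1]\ge KN^{c'}/C.$$
By (18), the time average of $\mathbb E[1_{\mathcal E}|v_{o,k}-\bar v_k|]$ is at least $\gamma N^{c'}/C-C$. This proves $D_K(o)\ge N^c$. Since $\|\bar x_k\|\le3R$ on $\mathcal E$, Jensen's inequality gives the bound on the loss.

*Step (vi): no clipping.* In this case $g^t_{i,k}=\mu\phi^t_{i,k}+\eta^t_{i,k}$, with orthogonal noise of bounded second moment. By Appendix A, $\Pi\phi=\gamma\mathcal M\Pi g$ for a causal filter $\mathcal M$ whose coefficient norms sum to at most $C$. For small $\gamma$, the Neumann series of $(I-\gamma\mu\mathcal M)^{-1}$ expresses $\Pi\phi$ as a filter of $\eta$ whose coefficient norms again sum to at most $C$. Orthogonality gives $\mathbb E\|x_{i,k}-\bar x_k\|^2\le C$ for all $i$ and $k$. ∎
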